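# A Short Proof of the Sensitivity Bound for Capped Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) scores the nodes of a graph by their closeness to a source, and the exact scores can reveal whether a given edge is present. Epasto, Mirrokni, Perozzi, Tsitsulin and Zhong made PPR differentially private by capping the flow that a push algorithm may send through each edge. Their main theorem states that one edge moves the output by at most a prescribed amount $\sigma$ in the $\ell_1$ norm.

We give a short, self-contained proof of this theorem. We take the run on the larger graph and discard the flow assigned to the extra edge. What remains follows the update rule of the smaller graph up to a small error, and that rule is a contraction. The proof has no case analysis, covers joint and non-joint privacy together, and gives the slightly better bound $2\sigma/(3-\alpha)$, where $\alpha$ is the teleport probability.

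## 1 Introduction

Personalized PageRank (PPR) [6] ranks the nodes of a graph by how often they are visited by a random walk that keeps restarting from a source $s$. It is used in search, recommendation and clustering, and it is commonly approximated by pushing flow outward from $s$ [1].

When edges record private relationships, one would like to release PPR with edge-level differential privacy (DP), so that no single edge has much effect on the distribution of the output. In the joint variant, the output is shown only to $s$, and only the edges that avoid $s$ need protection. In either setting, Laplace noise suffices once the $\ell_1$ sensitivity of the computation is bounded [3].

Epasto, Mirrokni, Perozzi, Tsitsulin and Zhong [5] obtained such a bound for all graphs with their algorithm PushFlowCap, in which a node of degree $d$ pushes at most $d\tau$ flow in total, for a threshold $\tau$. Their main theorem [5, Theorem 4.3] bounds its sensitivity. The difficulty is that a new edge changes both the caps of its endpoints and the way they divide flow among all their old neighbors. The proof in [5] follows these effects coordinate by coordinate. It treats the endpoints separately, rearranges a double sum over the edges, and estimates differences of fractions with denominators $d$ and $d+1$.

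Wei, Chien and Li [9] later studied a different algorithm, which clips in proportion to degrees and adds noise in every round. They bound the effect of one edge on one clipped step [9, Lemma 2 and Appendix B.1], using a case analysis on the position of an endpoint's value relative to its two caps. They then sum these errors as a geometric series.

### 1.1 Our results and outline of the paper

We prove the theorem of [5] for the same algorithm and the full range of parameters, without either of these computations. The main step is to compare the run on the smaller graph with *the part of the other run that uses only old edges*. This part divides its flow exactly as the smaller graph prescribes, so the change of degrees never has to be estimated. The rest is one observation: if both arguments of a minimum grow by between $0$ and $\tau$, then so does the minimum.

Several ingredients are not new. The recurrence in Lemma 3.1 is [5, Lemma 4.2], which we reprove in a few lines. Maps of this form appear in the Eisenberg–Noe clearing model [4], and their Lipschitz property is standard (see [8, Remark 2]). Both [5] and [9] finish by summing a geometric series. Rescaling an endpoint by the ratio of its degrees, so that its old neighbors see no change, is the update step in the dynamic forward push of Zhang, Lofgren and Goel [10]. Banihashem et al. [2] use it for non-linear propagation. Our contribution is to apply this rescaling to an entire capped run, where it removes the calculations from the sensitivity proof.

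The proof replaces the constant $3-\alpha$ of [5] by $2$. Although [9] does not state it, the same constant also follows by applying their one-step estimate to the sum of the pushed flow and the residual. The gain here is in the argument, which needs no such estimate.

Section 2 fixes notation, and Section 3 describes the algorithm on a single graph. Section 4 proves the sensitivity theorem. It also states the accuracy and privacy guarantees of [5], which we prove in the appendices for completeness. The Laplace mechanism is the only result we use without proof.

## 2 Preliminaries

Graphs are simple and undirected, on a fixed set $V$ of $n$ nodes, and $d(v)$ is the degree of $v$. Vectors are rows indexed by $V$, and $e_v$ is the indicator vector of $v$. Inequalities, minima and absolute values of vectors are taken coordinatewise.

### 2.1 Personalized PageRank

Fix a teleport probability $\alpha\in(0,1)$ and write $\beta=1-\alpha$. The lazy random walk on $G=(V,E)$ stays put with probability $1/2$ and otherwise moves to a uniformly random neighbor. At an isolated node it always stays put. Its transition matrix $W$ is stochastic, so $\|aW\|_1\le\|a\|_1$ for every vector $a$. One step of the walk can be written as a sum over edges.

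**Fact 2.1.** *If $a_v=d(v)z_v$ for all $v\in V$, then*
$$aW=\sum_{\{u,v\}\in E}\frac{z_u+z_v}{2}\,(e_u+e_v).$$

Indeed, coordinate $v$ of each side equals $\frac12 d(v)z_v+\frac12\sum_{u:\{u,v\}\in E}z_u$.

The PPR vector of a seed $a$ is $\mathbf p(a)=\alpha\sum_{j\ge0}\beta^j aW^j$. It is the unique solution of $\mathbf p(a)=\alpha a+\beta\,\mathbf p(a)W$.

**Definition 2.2 (Approximate PPR [1, 5]).** A $\xi$-approximate PPR vector for the source $s$ is a vector $\mathbf p(e_s-r)$ with $r\ge0$ and $\|r\|_\infty\le\xi$. A vector within $\ell_\infty$ distance $\eta$ of such a vector is called $(\xi,\eta)$-approximate.

### 2.2 Differential Privacy

Let $\Gamma(G)$ be the set of graphs that differ from $G$ in exactly one edge. Let $\Gamma_s(G)$ be the subset for which this edge is not incident to $s$.

**Definition 2.3 (DP and joint DP [3, 7], in the form used in [5]).** An algorithm $\mathcal A$ is $\varepsilon$-DP if
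$$\Pr[\mathcal A(G)\in S]\le e^{\varepsilon}\Pr[\mathcal A(G')\in S]$$
for all $G$, all $G'\in\Gamma(G)$ and all events $S$. A family $(\mathcal A_s)_{s\in V}$ is joint $\varepsilon$-DP if each $\mathcal A_s$ satisfies this inequality whenever $G'\in\Gamma_s(G)$.

The distribution $\mathrm{Lap}(\lambda)$ has density $e^{-|t|/\lambda}/(2\lambda)$.

**Theorem 2.4 (Laplace mechanism [3]).** *Let $\phi$ map graphs to $\mathbb R^n$, and let $\mathcal A(G)$ be $\phi(G)$ plus independent $\mathrm{Lap}(\sigma/\varepsilon)$ noise in each coordinate. Then the inequality in Definition 2.3 holds for every pair $G,G'$ with $\|\phi(G)-\phi(G')\|_1\le\sigma$.*

## 3 Warm-Up: Capped Push-Flow on a Fixed Graph

Algorithm 1 is [5, Algorithm 2] in vector notation. It maintains an estimate $p$, a residual $r$, and the total flow $h$ pushed so far. The pseudocode in [5] loops only over the nodes already reached. This is the same computation, since the other nodes have nothing to push.

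> **Algorithm 1.** PushFlowCap$(G,s,\alpha,\xi,\sigma,\mathit{type})$
>
> **Input:** a graph $G$, a source $s$, parameters $\alpha,\xi\in(0,1)$ and $\sigma>0$, and $\mathit{type}\in\{\text{joint},\text{non-joint}\}$.
>
> 1. Set $R=\lceil\ln(1/\xi)/\alpha\rceil$ and $\tau=\sigma/\big((3-\alpha)(1-\beta^R)\big)$.
> 2. Set $T_v=\tau$ for all $v$, except that $T_s=\infty$ if the type is joint. The cap of $v$ is $c_v=d(v)T_v$.
> 3. Set $p^{(0)}=h^{(0)}=0$ and $r^{(0)}=e_s$.
> 4. For $i=1,\dots,R$, let $f^{(i)}=\min\big(r^{(i-1)},\,c-h^{(i-1)}\big)$ and set
> $$h^{(i)}=h^{(i-1)}+f^{(i)},\qquad p^{(i)}=p^{(i-1)}+\alpha f^{(i)},\qquad r^{(i)}=r^{(i-1)}-f^{(i)}+\beta f^{(i)}W.$$
> 5. Output $p^{(R)}$.

We read $0\cdot\infty$ as $0$, so every isolated node has cap $0$. This choice does not affect joint sensitivity: no flow leaves an isolated source, so the output is then independent of the edges that avoid it.

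On a fixed graph, the algorithm iterates the map
$$F(a)=\min\big(e_s+\beta aW,\ c\big).$$

**Lemma 3.1.** *For every $i\ge1$ we have $p^{(i)}=\alpha h^{(i)}$, $h^{(i)}=F(h^{(i-1)})$ and $0\le h^{(i)}\le c$. Moreover, $\|F(a)-F(\tilde a)\|_1\le\beta\|a-\tilde a\|_1$ for all vectors $a,\tilde a$.*

*Proof.* The first identity is clear from step 4. That step also leaves $h+r-\beta hW$ unchanged, so this vector always equals $e_s$. Hence
$$h^{(i)}=\min\big(h^{(i-1)}+r^{(i-1)},\,c\big)=F(h^{(i-1)}),$$
and $0\le h^{(i)}\le c$ follows by induction. Finally, taking the minimum with $c$ does not increase $\ell_1$ distances, and neither does multiplying by $W$. ∎

## 4 Sensitivity of Capped Push-Flow in General Graphs

The idea is to think of a node as dividing its pushed flow into equal *shares*, one for each incident edge. The cap then says that no share at $v$ exceeds $T_v$. By Fact 2.1, each edge takes a share from each of its endpoints and returns $\beta$ times their average to each. An extra edge therefore takes at most $\tau$ from an endpoint, returns at most $\tau$ to it, and raises its cap by $\tau$. If we keep only the shares of the old edges, these are the only ways in which the extra edge is felt.

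**Theorem 4.1 (Joint and non-joint sensitivity).** *Let $p$ and $p'$ be the outputs of Algorithm 1 on $G$ and $G'$, with all other inputs equal. Suppose that the type is non-joint and $G'\in\Gamma(G)$, or that the type is joint and $G'\in\Gamma_s(G)$. Then*
$$\|p-p'\|_1\le 2\tau(1-\beta^R)=\frac{2\sigma}{3-\alpha}\le\sigma .$$

*Proof.* By symmetry, assume that $G'$ is $G$ plus an edge $\{x,y\}$. Primes refer to $G'$, and $F$ is the map of $G$. Either hypothesis gives $T_x=T_y=\tau$, so
$$c'=c+b,\qquad\text{where } b=\tau(e_x+e_y).$$

Write $h'^{(i)}_v=d'(v)\,z^{(i)}_v$, with $z^{(i)}_v=0$ if $v$ is isolated in $G'$. The caps give $z^{(i)}_x,z^{(i)}_y\in[0,\tau]$. Define the flow on the old edges by
$$g^{(i)}_v=d(v)\,z^{(i)}_v .$$
From this definition, and from Fact 2.1 applied in each of the two graphs,
$$h'^{(i)}-g^{(i)}=z^{(i)}_xe_x+z^{(i)}_ye_y,\qquad\quad h'^{(i)}W'-g^{(i)}W=\frac{z^{(i)}_x+z^{(i)}_y}{2}\,(e_x+e_y).\tag{1}$$
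Both of these vectors lie between $0$ and $b$.

Now compare
$$h'^{(i)}=\min\big(e_s+\beta h'^{(i-1)}W',\ c+b\big)\qquad\text{with}\qquad F(g^{(i-1)})=\min\big(e_s+\beta g^{(i-1)}W,\ c\big).$$
Each argument on the left is the corresponding argument on the right plus a vector between $0$ and $b$. Hence $0\le h'^{(i)}-F(g^{(i-1)})\le b$. Subtracting $h'^{(i)}-g^{(i)}$, which also lies between $0$ and $b$, we obtain
$$\big|q-F(g^{(i-1)})\big|\le b\qquad\text{for both } q=h'^{(i)}\text{ and } q=g^{(i)}.\tag{2}$$

Since $h^{(i)}=F(h^{(i-1)})$ and $\|b\|_1=2\tau$, the contraction in Lemma 3.1 gives, for both choices of $q$,
$$\|q-h^{(i)}\|_1\le 2\tau+\beta\,\|g^{(i-1)}-h^{(i-1)}\|_1 .$$
We have $g^{(0)}=h^{(0)}=0$. By induction, both $g^{(i)}$ and $h'^{(i)}$ are therefore within $\ell_1$ distance $2\tau(1+\beta+\dots+\beta^{i-1})$ of $h^{(i)}$. Taking $i=R$ and multiplying by $\alpha=1-\beta$ completes the proof. ∎

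**Remark 4.2 (The constant).** The bound $2\tau(1-\beta^R)$ holds for any $\tau>0$, so the factor $3-\alpha$ in step 1 may be replaced by $2$. No smaller constant works for all $\alpha$. To see this, let $G$ be the path $x,s,y$, add the edge $\{x,y\}$, and take the joint type with $R\ge2$ and $\tau\le\beta/8$. In the first round, $x$ and $y$ each receive $\beta/4\ge2\tau$. Each of them then pushes a total of $\tau$ in $G$ and $2\tau$ in $G'$. Thus $\|p-p'\|_1\ge2\alpha\tau$, and $\alpha$ can be arbitrarily close to $1$.

**Remark 4.3 (Where the output changes).** The map $F$ also satisfies $|F(a)-F(\tilde a)|\le\beta\,|a-\tilde a|\,W$. Using this with (2), the same induction gives the coordinatewise bound
$$|p-p'|\le\alpha\sum_{j<R}\beta^j\,bW^j\le\tau\big(\mathbf p(e_x)+\mathbf p(e_y)\big),$$
where PPR is computed in the smaller graph.

The next two statements are the remaining guarantees for the algorithm [5, Lemma 4.4 and Corollary 4.6]. Their proofs, in Appendices A and B, are essentially those of [5].

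**Lemma 4.4 (Running time and accuracy).** *Algorithm 1 performs $R$ rounds, each in $O(|E|)$ time. Suppose that the minimum degree of $G$ is at least $\max\big(1/(\alpha T_s),\,1/\sqrt{\alpha\tau}\big)$. Then the output equals that of the algorithm without caps, and it is a $\xi$-approximate PPR vector for $s$.*

**Corollary 4.5 (Private PPR).** *Add independent $\mathrm{Lap}(\sigma/\varepsilon)$ noise to each coordinate of the output of Algorithm 1. The result is $\varepsilon$-DP for the non-joint type. For the joint type, the family over all sources is joint $\varepsilon$-DP.*

*Suppose also that $G$ has minimum degree at least $D\ge1$, and that $\sigma\ge3/(\alpha D)$ for the non-joint type or $\sigma\ge3/(\alpha D^2)$ for the joint type. Then, for every $\delta\in(0,1)$, the result is a $\big(\xi,\frac{\sigma}{\varepsilon}\ln\frac n\delta\big)$-approximate PPR vector with probability at least $1-\delta$.*

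## 5 Conclusion

Once the shares of the extra edge are discarded, a capped run on the larger graph follows the rule of the smaller graph up to an error of $\tau$ at two nodes. The sensitivity theorem of [5] then follows by contraction. The example in Remark 4.2 matches the bound only as $\alpha\to1$, and we have not determined the best constant for a fixed $\alpha$.

## References

[1] R. Andersen, F. Chung and K. Lang. Using PageRank to locally partition a graph. *Internet Mathematics*, 4(1), 2007.

[2] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi and D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.

[3] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[4] L. Eisenberg and T. H. Noe. Systemic risk in financial systems. *Management Science*, 47(2), 2001.

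[5] A. Epasto, V. Mirrokni, B. Perozzi, A. Tsitsulin and P. Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. *NeurIPS*, 2022. Numbering and constants refer to the corrected version, arXiv:2207.06944.

[6] T. H. Haveliwala. Topic-sensitive PageRank: a context-sensitive ranking algorithm for web search. *IEEE Transactions on Knowledge and Data Engineering*, 15(4), 2003.

[7] M. Kearns, M. Pai, A. Roth and J. Ullman. Mechanism design in large games: incentives and privacy. *ITCS*, 2014.

[8] L. Massai, G. Como and F. Fagnani. Equilibria and systemic risk in saturated networks. *Mathematics of Operations Research*, 2022. arXiv:1912.04815.

[9] R. Wei, E. Chien and P. Li. Differentially private graph diffusion with applications in personalized PageRanks. *NeurIPS*, 2024. arXiv:2407.00077.

[10] H. Zhang, P. Lofgren and A. Goel. Approximate personalized PageRank on dynamic graphs. *KDD*, 2016. arXiv:1603.07796.

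## A Proof of Lemma 4.4

A round scans each edge at most twice, which gives the running time.

Let $D$ be the minimum degree, which is positive by hypothesis, and let $\pi^{(j)}=e_sW^j$. Each $\pi^{(j)}$ is a probability vector. For $v\ne s$ we have $\pi^{(0)}_v=0$ and $\pi^{(j+1)}_v\le\frac12\pi^{(j)}_v+\frac1{2D}$, so $\pi^{(j)}_v\le1/D$ for all $j$.

Without caps, the total pushed flow satisfies $\bar h^{(i)}=e_s+\beta\bar h^{(i-1)}W$, and so $\bar h^{(i)}=\sum_{j<i}\beta^j\pi^{(j)}$. The hypothesis on $D$ gives
$$\bar h^{(i)}_s\le\frac1\alpha\le DT_s\le c_s,\qquad\qquad \bar h^{(i)}_v\le\frac1{\alpha D}\le D\tau\le c_v\quad(v\ne s).$$
Hence $\bar h^{(i)}=F(\bar h^{(i-1)})$, and $h^{(i)}=\bar h^{(i)}$ for all $i$ by Lemma 3.1. The output is therefore
$$\alpha\sum_{j<R}\beta^je_sW^j=\mathbf p\big(e_s-\beta^R\pi^{(R)}\big).$$
The vector $\beta^R\pi^{(R)}$ is non-negative, and its entries are at most $\beta^R\le e^{-\alpha R}\le\xi$. ∎

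## B Proof of Corollary 4.5

Privacy follows from Theorems 4.1 and 2.4.

For accuracy, note that $\tau\ge\sigma/3$. For the joint type this gives $\tau\ge1/(\alpha D^2)$, while $T_s=\infty$. For the non-joint type it gives $T_s=\tau\ge1/(\alpha D)\ge1/(\alpha D^2)$. Lemma 4.4 applies in both cases, so the vector is $\xi$-approximate before noise is added.

Each noise coordinate exceeds $\frac\sigma\varepsilon\ln\frac n\delta$ in absolute value with probability $\delta/n$. A union bound over the $n$ coordinates finishes the proof. ∎
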